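# Harmless Donor Selection: Sharp Limits on Improving Synthetic Control for Every Unit

Claude

*Autonomous unpublished manuscript*

## Abstract

ClusterSC (Rho et al., 2025) improves synthetic control (SC) by selecting donors for each target, but it may leave some units worse off. We determine, up to constants, how much any donor selection rule can help a low-rank cluster when the harm to every other unit is limited. Let $s$ be the noise level and $c$ the drop in rank from the donor pool to the cluster. If no unit may be harmed, the best relative reduction in pre-intervention error has order $s^{4-c}$ for $c\le 3$ and constant order for $c\ge4$. For post-intervention error, a constant reduction is possible exactly when at least three of the dropped directions affect the forecast. A single selection rule attains all of these limits. With infinitely many donors, the rank-$r$ least-squares fit to $T_0$ periods can be uniformly improved by a data-dependent projection if and only if $5\le r<T_0$.

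## 1 Introduction

Synthetic control (SC) predicts the untreated trajectory of a *target unit* by a weighted combination of *donor units* (Abadie and Gardeazabal, 2003). Individual-level data can supply thousands of donors but only a few time points. For this setting, Rho et al. (2025) proposed ClusterSC, which keeps only the donors in the target's cluster. A cluster may have lower rank than the full pool, in which case the regression fits less noise.

Their Theorems 5.22 and 5.24 show that selection lowers certain upper bounds on the pre- and post-intervention errors. They close by observing that some individuals may nevertheless lose accuracy, and they leave the effect on minority groups as an open direction. Could a better selection rule keep the benefit for the clusters and harm nobody?

We answer this question with three results. First, we bound the benefit that any selection rule can deliver at each level of permitted harm. Second, we construct a rule that matches these bounds (Theorem 5.9). When no harm is permitted, the best relative improvement for a cluster has the following order as the noise level $s$ tends to zero.

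| Number of directions dropped | 1 | 2 | 3 | 4 or more |
|---|---|---|---|---|
| Pre-intervention error | $s^3$ | $s^2$ | $s$ | $1$ |
| Post-intervention error (counting directions that affect the forecast) | $s$ | $1/\log(1/s)$ | $1$ | $1$ |

The second row has the threshold familiar from shrinkage estimation, and the new point there is that selection alone attains it. The first row is an obstruction specific to selection. With three dropped directions, James–Stein shrinkage gives a harmless constant improvement, and no choice of donors does. Third, we isolate the cause, which is a Stein phenomenon for projections with critical dimension five (Theorem 5.10).

Section 2 fixes notation and reviews earlier work, and Section 3 states the model. Section 4 describes our selection rule. Section 5 proves the limits and their attainment.

## 2 Synthetic Control and Donor Selection

The donor matrix is $X\in\mathbb R^{n\times T}$, with rows $x_i$, and the target is $x_0\in\mathbb R^T$. Superscripts $-$ and $+$ denote the first $T_0$ and the last $T-T_0$ coordinates. We write $\|\cdot\|$ for the Euclidean or spectral norm and $P_{\mathcal U}$ for the orthogonal projector onto $\mathcal U$. The orthogonal complement of $\mathcal S$ in $\mathcal W$ is $\mathcal W\ominus\mathcal S$. The truncation of $X$ to its top $r$ singular values is $\mathrm{HSVT}(X;r)$.

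**Selection Rules.** A *selection rule* is any measurable, possibly randomized, way of carrying out Step 1 below. It may use any information about the population.

> **Algorithm 1: SC after donor selection**
>
> 1. **Select** a set $A\subseteq[n]$ and a rank $r'$, using $X$ and $x_0^-$.
> 2. **Denoise** the selected rows: $\hat M=\mathrm{HSVT}(X_A;r')$.
> 3. **Learn** $\hat f\in\arg\min_f\|\hat M^{-\top}f-x_0^-\|$.
> 4. **Return** $\hat m=\hat M^\top\hat f$.

Taking all donors and the rank $r$ of the full pool gives the method of Amjad et al. (2018), which we call *pooled SC*. ClusterSC is another instance. The only property of Algorithm 1 that our impossibility results use is
$$\langle\hat m^-,\,x_0^--\hat m^-\rangle=0.\tag{1}$$
This identity holds for any denoiser and for nonnegative least squares, so it also covers the clustering method of Bayani (2021). It can fail for simplex weights (Abadie and L'Hour, 2021; Lee et al., 2026), but our post-intervention bound does not need it.

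**Improvement Without Harm.** For unrestricted estimators of a Gaussian mean, uniform improvement begins in dimension three (James and Stein, 1961; Brown, 1971). It can be directed at several subspaces at once (George, 1986). The trade-off between doing well on a submodel and limiting worst-case risk was studied by Hodges and Lehmann (1952), Bickel (1983, 1984), and Armstrong et al. (2023).

The closest result on selection is due to Kempthorne (1984); see also Stone (1981). Kempthorne showed that all variable-selection procedures are admissible among least-squares fits of a regression model. There the mean ranges over the whole span of the candidate regressors. Noisy donors, in contrast, also span directions that carry no signal. We show that these directions overturn the conclusion precisely from rank five on, and we quantify what they can achieve.

## 3 Problem Setup

Like Rho et al. (2025), we study placebo targets, which receive no intervention.

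### 3.1 Model

Each unit is observed as $x_i=m_i+E_i$, with independent noise $E_i\sim\mathcal N(0,s^2I_T)$. The signals lie in a subspace $\mathcal V\subset\mathbb R^T$ of dimension $r<T_0$ on which $m\mapsto m^-$ is injective. Put $\mathcal W=\{m^-:m\in\mathcal V\}$ and $P=P_{\mathcal W}$. Let $H$ be the linear map with $Hm^-=m^+$ for $m\in\mathcal V$ and $H=0$ on $\mathcal W^\perp$. The possible signals form the set
$$\mathcal B=\{m\in\mathcal V:\|m^-\|\le1\}.$$

### 3.2 Subgroups and a Minority

Fix $\beta\in(0,1/2)$ and nonzero subspaces $\mathcal S_1,\dots,\mathcal S_k\subset\mathcal W$. Cluster $j$ has low rank up to the noise level. It occupies
$$\mathcal C_j=\{m\in\mathcal V:\ \beta\le\|m^-\|\le1-\beta,\ \operatorname{dist}(m^-,\mathcal S_j)\le s\},$$
and its law $\nu_j$ has density at most a fixed multiple of the uniform density on $\mathcal C_j$. Corollary 5.5 treats clusters of exactly low rank. Define
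$$d_j=\dim\mathcal S_j,\qquad c_j=r-d_j,\qquad q_j=\dim H(\mathcal W\ominus\mathcal S_j).$$
Thus $c_j$ counts the dropped directions and $q_j$ counts those that affect the forecast. We assume $q_j\ge1$.

The donor signals are i.i.d. With a fixed probability $\alpha>0$, a donor belongs to a *minority* and is uniform on $\mathcal B$. Otherwise it comes from a mixture of the $\nu_j$. Up to scaling, this is an instance of the ClusterSC model with a linear, bilipschitz latent map. Its $\varepsilon$-separation condition holds when the $\nu_j$ are concentrated near distinct points and $\alpha$ is small.

### 3.3 Improvement and Harm

Given the donors, the *improvement* of a rule for a target with signal $m$ is
$$I^\pm(m)=s^{-2}\Big(\mathbb E\|\hat m^\pm_{\rm pooled}-m^\pm\|^2-\mathbb E\|\hat m^\pm-m^\pm\|^2\Big).$$
The expectations are over the target's noise and the rule's randomness. The best improvement for cluster $j$ at *harm level* $h\ge0$ is
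$$\Gamma_j^\pm(h)=\sup\Big\{\int I^\pm\,d\nu_j:\ \text{selection rules with }I^\pm\ge-h\text{ on }\mathcal B\Big\}.$$
Let $\Phi_1(\omega)=\sqrt\omega$, $\Phi_2(\omega)=1/\log(1/\omega)$, and $\Phi_c(\omega)=1$ for $c\ge3$. We will show that $\Gamma_j^\pm(h)$ has the order of
$$\gamma_j^-=\min\Big\{\Phi_{c_j}(h+s^2),\ \frac{h+s^4}{s^{c_j}}\Big\},\qquad\gamma_j^+=\Phi_{q_j}(h+s^2).$$

Fix a failure probability $\delta\in(0,1)$. The letters $\kappa$ and $C$ denote positive constants that may change from line to line. They depend on $\delta$ and the fixed quantities above, but not on $s$, $h$, $n$ or the target. We assume throughout that $s$, $h$ and $1/n$ are below a sufficiently small constant.

## 4 Harmless Donor Selection Algorithm

Our rule first computes a desired trajectory that obeys (1), and then finds donors that reproduce it. Its inputs include $s,\beta,h,r$, the subspaces $\mathcal S_j$ and the ranks $q_j$.

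We measure trajectories in units of the noise:
$$B=1/s,\qquad\theta=m^-/s,\qquad x=x_0^-/s\sim\mathcal N(\theta,I_{T_0}).$$
Let $\hat{\mathcal V}$ be the span of the top $r$ right singular vectors of $X$. Define $\hat{\mathcal W},\hat P,\hat H$ from it as in Section 3.1, and put $\hat{\mathcal S}_j=\hat P\mathcal S_j$. With $y=\hat Px$ and $z=x-y$, pooled SC returns $(y,\hat Hy)$. We correct this output when $y$ lies in
$$\Omega=\{y\in\hat{\mathcal W}:\beta B/2<\|y\|<2B\}.$$

**Pulling Toward a Cluster.** Let $R=(\beta/8)(h+s^2)^{-1/2}$. For $w\in\mathbb R^c$, define $F_{c,\gamma}(w)=\ell(\|w\|)\,w/\|w\|^c$, where
$$\ell(\rho)=\begin{cases}\gamma\rho^c,&\rho\le1,\\ \gamma+\gamma^2\int_1^\rho t^{1-c}dt,&1\le\rho\le R,\\ \ell(R)\,(2-\rho/R)_+,&\rho\ge R.\end{cases}$$
Write $y=u+w$ with $u\in\hat{\mathcal S}_j$ and $w\perp\hat{\mathcal S}_j$. With $F=F_{c_j,\gamma_j^-}$, put
$$t_j^-(y)=\Big(\frac B{\|u\|}\Big)^{d_j-2}\Big(F(w)-\langle F(w),w\rangle\frac u{\|u\|^2}\Big),$$
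understood as zero when $\|w\|\ge2R$. Next, let $U_j\Sigma_jV_j^\top$ be the rank-$q_j$ truncated SVD of $\hat H(I-P_{\hat{\mathcal S}_j})$, and put
$$t_j^+(y)=U_j\Sigma_j^{-1}F_{q_j,\gamma_j^+}(V_j^\top y).$$

**Compensating the Other Units.** These pulls hurt units at distance about $R$ from a cluster. We offset the loss by a weak contraction toward the origin:
$$g^-=\lambda\Big(\sum_jt_j^-+Ks^4y\Big),\qquad g^+=\lambda\Big(\chi^2\sum_jt_j^++Ks^2\hat Hy\Big).$$
Here $K$ is a large constant, $\lambda$ is a small constant, and $\chi=\min\{1,\,4\|y\|/(\beta B)-2\}$.

The corrected fit $y-g^-$ violates (1). We restore the identity by adding a multiple of the residual $z$. For $g\in\hat{\mathcal W}$, the vector $v=y-g+bz$ satisfies $\langle v,x-v\rangle=0$ exactly when
$$b(1-b)\|z\|^2=\|g\|^2-\langle g,y\rangle.\tag{2}$$
Suppose that $\|z\|\ge1$ and that the right side is at most $1/4$. Then the smaller root $b$ is real and at most $1/2$, so
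$$\|bz\|^2\le8\|g\|^4+8\langle g,y\rangle^2.\tag{3}$$

> **Algorithm 2: Harmless donor selection**
>
> 1. **Fall back.** If $y\notin\Omega$, select all donors and rank $r$, and stop.
> 2. **Correct the fit.** If $\|z\|\ge1$, set $v^-=y-g^-+bz$, with $b$ the smaller root of (2) for $g=g^-$. Otherwise set $v^-=y$.
> 3. **Correct the forecast.** Set $v^+=\hat Hy-g^+$.
> 4. **Select.** Consider the sets of at least $\kappa_0n$ donors whose top singular value is simple. Choose one whose top right singular vector is closest to the line through $v=(v^-,v^+)$, and use rank $r'=1$.

The constant $\kappa_0$ comes from Lemma 5.7.

## 5 Theoretical Guarantees

We bound the improvement of every rule (Section 5.1), show that Algorithm 2 attains the bounds (Section 5.2), and then pass to infinitely many donors (Section 5.3). Omitted proofs appear in Appendix B. We begin with the error of pooled SC.

**Lemma 5.1.** *There is an event $\mathcal G$ for the donors, of probability at least $1-\delta/2$, on which*
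$$\|P_{\hat{\mathcal V}}-P_{\mathcal V}\|+\|\hat P-P\|+\|\hat H-H\|\le Cs/\sqrt n.$$
*On $\mathcal G$, every target in $\mathcal B$ satisfies*
$$\mathbb E\|\hat Px-\theta\|^2\le r+C/n,\qquad\mathbb E\|\hat Hx-H\theta\|^2\le\|H\|_F^2+C(s^2+1/n).$$

In particular $I^\pm\le C$, so an improvement of constant order removes a constant fraction of the error. The $\Omega(s^2n)$ gap between the upper bounds in Theorem 5.22 of Rho et al. (2025) therefore cannot be a gap between the errors themselves.

### 5.1 Limits on Every Selection Rule

In this subsection we use the true projector, so $y=Px$ and $z=x-y$. For a linear map $L$ on $\mathcal W$ and an estimator $\hat\theta$ of $L\theta$, put $D=\hat\theta-Ly$ and
$$J(\theta)=\mathbb E\|Ly-L\theta\|^2-\mathbb E\|\hat\theta-L\theta\|^2=\mathbb E\big[2\langle D,L(\theta-y)\rangle-\|D\|^2\big].$$
We write $J^-$ when $L$ is the identity and $J^+$ when $L=H$. By Lemma 5.1,
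$$I^-\le J^-+C/n,\qquad I^+\le J^++C(s^2+1/n).\tag{4}$$

Let $\pi\ge0$ be Lipschitz and compactly supported in $\mathcal W$, and suppose that $J$ is bounded below on its support. The Gaussian density satisfies $\nabla_\theta\varphi(x-\theta)=(y-\theta)\varphi(x-\theta)$. Integrating by parts in $\theta$, with $x$ and the rule's randomness fixed, gives
$$\int J\pi\,d\theta=\int\mathbb E_\theta\big[2\langle D,L\nabla\pi\rangle-\pi\|D\|^2\big]\,d\theta.\tag{5}$$
No regularity of the estimator is needed. The first consequence of (5) is classical (Brown, 1971; Brown and Hwang, 1982).

**Lemma 5.2.** *Let $\psi$ be Lipschitz and compactly supported, with $J$ bounded below on its support. Then $\int J\psi^2\le4\int\|L\nabla\psi\|^2$.*

*Proof.* With $\pi=\psi^2$, the integrand in (5) is $4\langle\psi D,L\nabla\psi\rangle-\|\psi D\|^2\le4\|L\nabla\psi\|^2$. ∎

The next lemma is the key step. Under a radial prior, an estimator gains by moving toward the origin. Identity (1) allows such a move only at the cost of a second move in another direction.

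**Lemma 5.3.** *Suppose $\langle\hat\theta,x-\hat\theta\rangle=0$. Let $\psi:\mathcal W\to[0,1]$ be Lipschitz and compactly supported, with $\nabla\psi=-a(\theta)\,\theta$ almost everywhere and $a\ge0$. Then*
$$\int J^-\psi^3\,d\theta\le\int_{\psi>0}\big(18T_0\,a^2+108\,a^3\|\theta\|^2\big)\,d\theta.$$

*Proof.* The hypothesis gives $\|\hat\theta\|\le\|x\|$, so (5) applies. Take $\pi=\psi^3$ and put $\tau=3a/\psi$. Then
$$\int J^-\psi^3=\int_{\psi>0}\psi^3\,\mathbb E_\theta[Z],\qquad Z=-2\tau\langle D,\theta\rangle-\|D\|^2.$$
Where $\tau>1/4$, we use $Z\le\tau^2\|\theta\|^2\le4\tau^3\|\theta\|^2$.

Where $\tau\le1/4$, we use the hypothesis. It reads $\langle y+D,z-D\rangle=0$, that is, $\langle D,y\rangle=\langle D,z\rangle-\|D\|^2$. Hence
$$Z=-(1-2\tau)\|D\|^2+2\tau\langle D,\,y-\theta-z\rangle\le2\tau^2\|y-\theta-z\|^2,$$
and the right side has expectation $2T_0\tau^2$. Multiplying both bounds by $\psi^3$ and using $\psi\le1$ proves the claim. ∎

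We now apply both lemmas to a cluster.

**Theorem 5.4.** *Let $\omega=h+s^2+1/n$. On $\mathcal G$,*
$$\Gamma_j^-(h)\le C\min\Big\{\Phi_{c_j}(\omega),\ \frac{h+s^4+1/n}{s^{c_j}}\Big\},\qquad\Gamma_j^+(h)\le C\,\Phi_{q_j}(\omega).$$
*The second bound holds even if arbitrary estimators are allowed.*

*Proof.* Drop the index $j$ and regard $I^\pm$ as a function of $\theta$. The cluster lies in the tube
$$\mathcal T=\{u+w:\ u\in\mathcal S,\ \|u\|\le(1-\beta)B,\ w\in\mathcal W\ominus\mathcal S,\ \|w\|\le1\},$$
and its density is at most $CB^{-d}$. Since $I^\pm+h\ge0$ for $\|\theta\|\le B$, it suffices to bound
$$B^{-d}\int_{\mathcal T}(I^\pm+h)\,d\theta.\tag{6}$$

First take $\psi=(1-\|\theta\|^2/B^2)_+$. Then $a=2/B^2$ where $\psi>0$, and $\psi\ge\beta$ on $\mathcal T$. Lemma 5.3 and (4) give
$$\beta^3\int_{\mathcal T}(I^-+h)\le\int(I^-+h)\psi^3\le CB^r(s^4+h+1/n).$$
Dividing by $B^d$ gives the second term in the minimum.

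For the remaining bounds, let $(L,q)$ be either $(\mathrm{Id},c_j)$ or $(H,q_j)$. Split $w=w_1+w_2$ orthogonally, with $w_2\in\ker L\cap(\mathcal W\ominus\mathcal S)$. Then $w_1$ ranges over a space of dimension $q$. Take $\psi=\psi_0(u)\psi_1(w_1)\psi_2(w_2)$, with factors chosen as follows.

The factor $\psi_0$ falls linearly from $1$ to $0$ as $\|u\|$ goes from $(1-\beta)B$ to $(1-\beta/2)B$. The factor $\psi_2$ does the same as $\|w_2\|$ goes from $1$ to $2$. With $\rho=(\beta/4)\omega^{-1/2}$, the factor $\psi_1$ is the minimum of $1$ and
$$\frac{(\rho-\|w_1\|)_+}{\rho-1}\ \ (q=1),\qquad\frac{\log_+(\rho/\|w_1\|)}{\log\rho}\ \ (q=2),\qquad(2-\|w_1\|)_+\ \ (q\ge3).\tag{7}$$

Then $\psi=1$ on $\mathcal T$, and $\psi$ vanishes outside the ball of radius $B$. The map $L$ annihilates the gradient in $w_2$, and $\|\nabla\psi_0\|\le Cs$. By Lemma 5.2 and (4), the quantity (6) is at most
$$C\int\big(\|\nabla\psi_1\|^2+\omega\psi_1^2\big)\,dw_1.$$
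In the three cases this is at most $C(1/\rho+\omega\rho)$, $C(1/\log\rho+\omega\rho^2/\log^2\rho)$, and $C$. Each is at most $C\Phi_q(\omega)$. ∎

The proof is linear in $I^\pm$. The bounds therefore persist if improvement and harm are both averaged over the donors, conditionally on $\mathcal G$. They also do not depend on the clusters having positive thickness.

**Corollary 5.5.** *Suppose instead that $m^-$ has a bounded density on $\{u\in\mathcal S_j:\|u\|\le1-\beta\}$ under $\nu_j$. For every $\eta\in(0,1)$, Theorem 5.4 holds with each right side raised to the power $1-\eta$ and with $C$ depending on $\eta$.*

### 5.2 Attaining the Limits

We return to the notation of Section 4. Two lemmas are needed. The first describes the pull toward a cluster.

**Lemma 5.6.** *If $0<\gamma\le\Phi_c(h+s^2)$, then $F=F_{c,\gamma}$ is Lipschitz, $\|F\|\le3$, and almost everywhere*
$$\operatorname{div}F\ge\tfrac19\|F\|^2+\tfrac\gamma2\mathbf 1\{\|w\|\le1\}-5\gamma R^{-c}.$$

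The second shows that the noise in the donors lets a selection point in any direction close to $\mathcal V$.

**Lemma 5.7.** *For each constant $C_1$ there are $\kappa_0,C>0$ such that the following holds with probability at least $1-\delta/2$. For every unit vector $e$ with $\operatorname{dist}(e,\mathcal V)\le C_1s$, some set of at least $\kappa_0n$ donors has a simple top singular value and a top right singular vector within $C/n$ of $e$.*

**Theorem 5.8.** *There are constants $K,\lambda,C_0$ such that, if $n\ge C_0s^{-6}$, then with probability at least $1-\delta$ Algorithm 2 satisfies*
$$I^\pm\ge-h\ \text{ on }\mathcal B,\qquad I^\pm\ge\kappa\gamma_j^\pm\ \text{ on }\mathcal C_j\ \text{ for every }j.$$

*Proof.* We work on the events of Lemmas 5.1 and 5.7. We choose $K$ first, then $\lambda$, then $C_0$. Let
$$Y_j=\{y\in\Omega:\operatorname{dist}(y,\hat{\mathcal S}_j)\le1,\ \chi=1\}.$$

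*Step 1: pointwise bounds.* Since $\Phi_c(\omega)\omega^{c/2}\le\omega$, we have $\gamma_j^+R^{-q_j}\le C(h+s^2)$. The same fact gives $\gamma_j^-R^{-c_j}\le C(h+s^4)$ when $h\ge s^2$. When $h<s^2$, this last bound follows from the second term in $\gamma_j^-$.

If $y\in\Omega$ and $\|w\|\le2R$, then $\|w\|\le\beta B/4\le\|u\|\le2B$. Hence $\|t_j^-\|\le C\|F(w)\|$. The field $u/\|u\|^{d_j}$ is divergence-free on $\hat{\mathcal S}_j\setminus\{0\}$, so
$$\langle t_j^-,y\rangle=0,\qquad\operatorname{div}t_j^-=(B/\|u\|)^{d_j-2}\operatorname{div}F(w).$$
Lemma 5.6 now gives, on $\Omega$,
$$\operatorname{div}t_j^-\ge\kappa\big(\|t_j^-\|^2+\gamma_j^-\mathbf 1_{Y_j}\big)-C(h+s^4).$$

For the forecast, Lemma 5.1 and Weyl's inequality give $\|\Sigma_j^{-1}\|\le C$. Because $U_j^\top\hat HV_j=\Sigma_j$, we have $\operatorname{div}(\hat H^\top t_j^+)=(\operatorname{div}F)(V_j^\top y)$, now with $F=F_{q_j,\gamma_j^+}$. Differentiating the cutoff $\chi^2$ contributes at most $Cs\chi\|F\|\le\chi^2\|F\|^2/18+Cs^2$ in absolute value. Therefore
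$$\operatorname{div}(\chi^2\hat H^\top t_j^+)\ge\kappa\big(\chi^2\|t_j^+\|^2+\gamma_j^+\mathbf 1_{Y_j}\big)-C(h+s^2).$$

We have $\operatorname{div}y=r$ and $\operatorname{div}(\hat H^\top\hat Hy)=\|\hat H\|_F^2\ge\kappa$. Choose $K$ so that the contraction terms exceed the summed errors $Cs^4$ and $Cs^2$ by at least $s^4$ and $s^2$, respectively. On $\Omega$ we also have
$$\|g^-\|^2+\langle g^-,y\rangle^2\le C\lambda^2\Big(\sum_j\|t_j^-\|^2+s^4\Big),\qquad\|g^+\|^2\le C\lambda^2\Big(\chi^2\sum_j\|t_j^+\|^2+s^2\Big).$$
For small $\lambda$ both left sides are at most $1/16$, so (3) applies. Moreover,
$$\begin{aligned}2\operatorname{div}g^--17\|g^-\|^2-16\langle g^-,y\rangle^2&\ge\lambda\Big(\kappa\sum_j\gamma_j^-\mathbf 1_{Y_j}+s^4-Ch\Big),\\2\operatorname{div}(\hat H^\top g^+)-2\|g^+\|^2&\ge\lambda\Big(\kappa\sum_j\gamma_j^+\mathbf 1_{Y_j}+s^4-Ch\Big),\end{aligned}\tag{8}$$
where $\kappa$ and $C$ do not depend on $\lambda$.

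*Step 2: the loss of $v$.* Put $\theta'=\hat P\theta$. Given the donors, $y$ is a standard Gaussian on $\hat{\mathcal W}$ centered at $\theta'$, and it is independent of $z$. By Lemma 5.1, both $\|\theta-\theta'\|^2$ and $\|(\hat H-H)\theta\|^2$ are at most $C/n$.

For $y\in\Omega$ and $\|z\|\ge1$, expanding the squares and using (3) gives
$$\begin{aligned}\|y-\theta\|^2-\|v^--\theta\|^2&\ge2\langle g^-,y-\theta'\rangle-\|g^-\|^2-2\|bz\|^2-C/n\\&\ge2\langle g^-,y-\theta'\rangle-17\|g^-\|^2-16\langle g^-,y\rangle^2-C/n.\end{aligned}$$
Likewise, for $y\in\Omega$,
$$\|\hat Hy-H\theta\|^2-\|v^+-H\theta\|^2\ge2\langle\hat H^\top g^+,y-\theta'\rangle-2\|g^+\|^2-C/n.$$

Let $g$ be $g^-$ or $\hat H^\top g^+$. On the inner boundary of $\Omega$ we have $\langle g,y\rangle\ge0$, so that boundary contributes a nonnegative term to Stein's identity (Lemma A.1). On the outer boundary we have $\|y-\theta'\|\ge B$. Hence
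$$\mathbb E[\langle g,y-\theta'\rangle\mathbf 1_\Omega]\ge\mathbb E[(\operatorname{div}g)\mathbf 1_\Omega]-CB^{r-1}e^{-B^2/2}.$$
Let $p=\mathbb P(y\in\Omega)$. The set $\Omega$ contains a unit ball whose points are all within $B/2$ of $\theta'$, so $p\ge\kappa e^{-B^2/8}$. The boundary term is therefore at most $s^5p$.

*Step 3: reproducing $v$.* For $y\in\Omega$, we have $\operatorname{dist}(v,\mathcal V)\le C$ and $\kappa B\le\|v^-\|\le\|v\|\le CB$. Thus Lemma 5.7 applies to $v/\|v\|$.

With rank one and top singular vector $e$, Algorithm 1 returns $e\,\langle e^-,x\rangle/\|e^-\|^2$. At $e=v/\|v\|$ this equals $v$, because $\langle v^-,x-v^-\rangle=0$. Near that point it is $C\|x\|$-Lipschitz in $e$. The actual output is therefore within $C\|x\|/n\le C(2B+\|z\|)/n$ of $v$. This changes either expected loss by at most $CpB^2/n$.

*Step 4: conclusion.* Put $p^+=1$ and $p^-=\mathbb P(\|z\|\ge1)$. Since $r<T_0$, we have $p^-\ge0.3$. Combining (8) with Steps 2 and 3,
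$$I^\pm\ge p^\pm\lambda\Big(\kappa\sum_j\gamma_j^\pm\,\mathbb P(y\in Y_j)+p\,(s^4-Ch)\Big)-Cp\Big(s^5+\frac{B^2}n\Big).$$
For large $C_0$ and small $s$, the term $p^\pm\lambda ps^4$ absorbs the last term. This leaves
$$I^\pm\ge\lambda\Big(\kappa\sum_j\gamma_j^\pm\,\mathbb P(y\in Y_j)-Ch\Big),$$
which is at least $-h$ once $\lambda\le1/C$.

If $m\in\mathcal C_j$, then $\operatorname{dist}(\theta',\hat{\mathcal S}_j)\le1$ and $\beta B-1\le\|\theta'\|\le B$, so $\mathbb P(y\in Y_j)\ge\kappa$. Finally, $\gamma_j^\pm\ge\min\{\sqrt h,h/s\}$. For small $h$ and $s$, the term $Ch$ is thus at most half of the positive term. ∎

Together, Theorems 5.4 and 5.8 give our main result.

**Theorem 5.9.** *If $n\ge C_0s^{-6}$, then with probability at least $1-\delta$, every cluster $j$ satisfies*
$$\Gamma_j^-(h)=\Theta\Big(\min\Big\{\Phi_{c_j}(h+s^2),\ \frac{h+s^4}{s^{c_j}}\Big\}\Big),\qquad\Gamma_j^+(h)=\Theta\big(\Phi_{q_j}(h+s^2)\big).$$
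*Algorithm 2 attains all of these rates simultaneously. The upper bounds already hold for $n\ge s^{-4}$.*

### 5.3 Critical Dimensions with Infinitely Many Donors

Now suppose that $\mathcal V$ is known, that $\theta$ ranges over all of $\mathcal W$, and that $1\le r\le T_0$. A rule uses $x$ to choose a subspace $\mathcal U\subset\mathbb R^T$ on which $v\mapsto v^-$ is injective. It returns the $v\in\mathcal U$ that minimizes $\|v^--x\|$. Pooled SC is the choice $\mathcal U=\mathcal V$. Any $v$ with $v^-\ne0$ and $\langle v^-,x-v^-\rangle=0$ is returned by the choice $\mathcal U=\operatorname{span}(v)$.

Selecting among donors that have already been denoised forces $\mathcal U\subseteq\mathcal V$, so we treat that case as well. In the notation of Section 5.1, a rule *dominates* pooled SC if $J\ge0$ everywhere and $J>0$ somewhere.

**Theorem 5.10.** *A dominating rule exists exactly under the following conditions.*

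| | Arbitrary $\mathcal U$ | $\mathcal U\subseteq\mathcal V$ |
|---|---|---|
| Pre-intervention error | $5\le r<T_0$ | never |
| Post-intervention error | $\operatorname{rank}H\ge3$ | $3\le\operatorname{rank}H<r$ |

The entry "never" and the exclusion of $r=T_0$ are in essence Kempthorne's result. The lower left entry reduces to the James–Stein threshold. The two diagonal entries are our contribution.

*Proof.* If $J\ge0$, then the risk is bounded, and $J$ is continuous (Appendix B.2). To rule out domination, it is thus enough to show that $J\ge0$ forces $J=0$ almost everywhere.

*Pre-intervention error, $r\le4$.* Apply Lemma 5.3 with $\psi=\min\{1,\log_+(\rho^2/\|\theta\|)/\log\rho\}$. Here $a=1/(\|\theta\|^2\log\rho)$ for $\rho<\|\theta\|<\rho^2$, and $a=0$ elsewhere. If $J^-\ge0$, then
$$\int_{\|\theta\|\le\rho}J^-\le\frac C{\log^2\rho}\int_\rho^{\rho^2}t^{r-5}\,dt\le\frac C{\log\rho}.$$
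Letting $\rho\to\infty$ gives $J^-=0$.

*Pre-intervention error, $5\le r<T_0$.* Put $g=y/(20(1+\|y\|^2)^2)$. Return $v^-=y-g+bz$ as in (2) when $\|z\|\ge1$, and $v^-=y$ otherwise. We have
$$\operatorname{div}g\ge\frac{r-4}{20(1+\|y\|^2)^2},\qquad\max\{\|g\|^2,\langle g,y\rangle^2\}\le\frac1{400(1+\|y\|^2)^2}.$$
Stein's identity and (3) give
$$J^-\ge\mathbb P(\|z\|\ge1)\,\mathbb E\big[2\operatorname{div}g-9\|g\|^2-8\langle g,y\rangle^2\big]>0.$$

*Fits inside $\mathcal W$ with a nondegenerate loss.* Suppose that $v^-\in\mathcal W$ and that the loss is $\langle v^--\theta,Q(v^--\theta)\rangle$, with $Q$ positive definite on $\mathcal W$. With $Q=I$, this covers the entry "never" and the case $r=T_0$. With $Q=H^\top H$, it covers $\mathcal U\subseteq\mathcal V$ when $\operatorname{rank}H=r$.

Put $D=v^--y$, so that (1) reads $\langle D,y\rangle=-\|D\|^2$. Let $a=\lambda_{\min}(Q)/3$ and draw $\theta\sim\mathcal N(0,Q/a-I)$. Then $\mathbb E[\theta-y\mid x]=-aQ^{-1}y$, and the average of $J$ is
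$$\mathbb E\big[2a\|D\|^2-\langle D,QD\rangle\big]\le-a\,\mathbb E\|D\|^2.$$
Hence $J\ge0$ forces $D=0$ almost surely.

*Post-intervention error, $\operatorname{rank}H\le2$.* If $H=0$, pooled SC has no error. Otherwise split $\theta=\theta_1+\theta_2$ orthogonally, with $\theta_2\in\ker H\cap\mathcal W$. Apply Lemma 5.2 to $\psi_1(\theta_1)\psi_2(\theta_2)$, where $\psi_1$ is as in (7) and $\psi_2$ is any fixed compactly supported Lipschitz function. As $\rho\to\infty$, we have $\psi_1\to1$ and $\int\|\nabla\psi_1\|^2\to0$. Fatou's lemma gives $J^+=0$ almost everywhere.

*Post-intervention error, $\operatorname{rank}H\ge3$.* Split $y=y_1+y_2$ in the same way. Let $Q=H^\top H$ on $(\ker H)^\perp$, and put $g=\lambda Q^{-1}y_1/(1+\|y_1\|^2)$. For small $\lambda$, the forecast $H(y-g)$ has
$$J^+=\mathbb E[2\operatorname{div}(Qg)-\langle g,Qg\rangle]\ge\mathbb E\,\frac{2\lambda-\lambda^2\|Q^{-1}\|}{1+\|y_1\|^2}>0.$$
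For arbitrary $\mathcal U$, return $v=(y,H(y-g))$.

If $\operatorname{rank}H<r$, we can stay inside $\mathcal V$. When $\|y_2\|\ge1$, solve (2) with $(y_1,y_2)$ in place of $(y,z)$, and put $v^-=y_1-g+(1-b)y_2$. This vector lies in $\mathcal W$, satisfies (1), and has $Hv^-=H(y-g)$. When $\|y_2\|<1$, use pooled SC. By independence, the improvement is the one above multiplied by $\mathbb P(\|y_2\|\ge1)>0$. ∎

## 6 Discussion and Future Work

Whether donor selection must harm some units depends on two integers. If $c_j\ge4$ and $q_j\ge3$, selection can remove a constant fraction of both errors for cluster $j$ while harming nobody. Below either threshold, the corresponding harmless improvement vanishes with the noise. Insisting on a constant improvement then forces harm of order $s^3$ when $c_j=3$, and of constant order when the relevant count is at most two. The simulations of Rho et al. (2025) use two groups of rank three and two post-intervention periods. These dimensions fall below both thresholds.

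Our results keep $T$ and $r$ fixed, assume Gaussian noise, and protect every signal in $\mathcal B$. Algorithm 2 is meant to establish sharpness. It takes the cluster subspaces as input, searches over subsets, and needs many donors. A practical harmless rule remains to be found, as does the exact trade-off for smaller $n$. Ridge and Lasso weights do not satisfy (1), so it would also be useful to know how much regularization is needed to escape the pre-intervention limit.

## A Useful Results from Prior Work

**Lemma A.1** (Stein, 1981, with the boundary term from the divergence theorem). *Let $y\sim\mathcal N(\theta,I)$ have density $\varphi_\theta$. Let $\Omega$ be a bounded smooth domain with outward normal $\mathbf n$, and let $g$ be Lipschitz on its closure. Then*
$$\mathbb E[\langle g,y-\theta\rangle\mathbf 1_\Omega]=\mathbb E[(\operatorname{div}g)\mathbf 1_\Omega]-\int_{\partial\Omega}\langle g,\mathbf n\rangle\varphi_\theta.$$
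*For Lipschitz $g$ on the whole space, the identity holds with no boundary term.*

**Theorem A.2** (Davis–Kahan, as in Yu et al., 2015). *Let $\Sigma$ and $\hat\Sigma$ be symmetric, and suppose $\lambda_l(\Sigma)>\lambda_{l+1}(\Sigma)$. The projectors onto their top $l$ eigenvectors differ in norm by at most $2\sqrt l\,\|\hat\Sigma-\Sigma\|/(\lambda_l(\Sigma)-\lambda_{l+1}(\Sigma))$.*

## B Omitted Proofs from Section 5

### B.1 Proof of Lemma 5.1

Write $X=M+E$. By the law of large numbers, the minority alone ensures $\lambda_r(M^\top M)\ge\kappa n$ with probability at least $1-\delta/4$. Next,
$$X^\top X-ns^2I-M^\top M=M^\top E+E^\top M+(E^\top E-ns^2I).$$
Each entry has mean zero and variance at most $Cns^2$. By Chebyshev's inequality, this matrix has norm at most $Cs\sqrt n$ with probability at least $1-\delta/4$.

Theorem A.2 gives the bound on $P_{\hat{\mathcal V}}-P_{\mathcal V}$. Since $m\mapsto m^-$ is injective on $\mathcal V$, the maps $\hat P$ and $\hat H$ are smooth functions of $\hat{\mathcal V}$ near $\mathcal V$, and they obey the same bound. The two risks equal
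$$r+\|(P-\hat P)\theta\|^2\qquad\text{and}\qquad\|\hat H\|_F^2+\|(\hat H-H)\theta\|^2.$$
The claim follows from $\|\theta\|\le1/s$ and $s/\sqrt n\le s^2+1/n$. ∎

### B.2 Proof of Corollary 5.5

Let $\mathcal R(\theta)=\mathbb E_\theta\|\hat\theta-L\theta\|^2$, and let $e_1,\dots,e_r$ be an orthonormal basis of $\mathcal W$. Since $\cosh$ dominates every polynomial,
$$(1+\|y-\theta\|)^N\varphi(x-\theta)\le C_N\sum_{i,\pm}\varphi(x-\theta\pm e_i).$$
Differentiating under the integral shows that all derivatives of $\mathcal R$ of order at most $N$ are bounded by $C_N\sum_{i,\pm}(1+\mathcal R(\theta\pm e_i))$. The harm constraint gives $\mathcal R\le C$ for $\|\theta\|\le B$. The same applies to pooled SC, so $I^\pm$ has bounded derivatives of every order on $\mathcal T$.

For $w\in\mathcal W\ominus\mathcal S_j$ with $\|w\|\le1$, let $f(w)\ge0$ be the average of $I^\pm(u+w)+h$, where $u=m^-/s$ and $m\sim\nu_j$. Let $\gamma\le1$ be the relevant rate in Theorem 5.4. Our bound on (6) gives $\int f\le C\gamma$.

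On the ball of radius $\rho\le1$, the function $f$ is within $C_N\rho^N$ of its Taylor polynomial of degree $N-1$. By equivalence of norms and scaling, the value of that polynomial at $0$ is at most $C_N$ times its mean absolute value on the ball. Hence
$$f(0)\le C_N(\rho^{-c_j}\gamma+\rho^N).$$
Take $\rho=\gamma^{1/(N+c_j)}$, with $N$ large enough that $N/(N+c_j)\ge1-\eta$. ∎

### B.3 Proof of Lemma 5.6

In each of the cases $c=1$, $c=2$ and $c\ge3$, the hypothesis gives
$$\gamma\le1,\qquad\gamma\int_1^Rt^{1-c}dt\le2,\qquad\gamma R^{2-c}\le2.$$
Thus $\ell\le3\gamma$. The field $F$ is continuous, piecewise smooth, compactly supported, and linear near the origin. With $\rho=\|w\|$, we have $\|F\|=\ell(\rho)\rho^{1-c}\le3$ and $\operatorname{div}F=\ell'(\rho)\rho^{1-c}$. We check each range.

- For $\rho<1$, we have $\operatorname{div}F=c\gamma$ and $\|F\|^2\le\gamma$.
- For $1<\rho<R$, we have $\operatorname{div}F=\gamma^2\rho^{2-2c}\ge\|F\|^2/9$.
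- For $R<\rho<2R$, we have $\operatorname{div}F\ge-3\gamma R^{-c}$ and $\|F\|^2/9\le\gamma^2R^{2-2c}\le2\gamma R^{-c}$.
- For $\rho>2R$, we have $F=0$.

The stated inequality holds in all four. ∎

### B.4 Proof of Lemma 5.7

We write down a Gram matrix with top eigenvector $e$, realize it with fractional weights, and round the weights by the standard vertex argument.

*The Gram matrix.* Put $\Lambda=P_{\mathcal V}+sP_{\mathcal V^\perp}$ and $\Pi=I-ee^\top$, and let
$$\Sigma=ee^\top+\tfrac12\Pi\Lambda^2\Pi.$$
This matrix has top eigenvector $e$ and eigengap at least $1/2$. Let $p=\Lambda^{-1}e$ and $\tilde p=\Lambda e$, so that $\|p\|\le1+C_1$ and $\|\tilde p\|\le1$. For $G=\Lambda^{-1}\Sigma\Lambda^{-1}$ and any unit vector $u$,
$$u^\top Gu=\langle p,u\rangle^2+\tfrac12\|u-\langle p,u\rangle\tilde p\|^2.$$
Since $|\langle p,u\rangle|+\|u-\langle p,u\rangle\tilde p\|\ge1$, we obtain $I/3\preceq G\preceq C_2I$ for a constant $C_2\ge1$.

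*The good event.* Let $a_i=\Lambda^{-1}x_i$. For a minority donor, $P_{\mathcal V}a_i$ is a uniform point of $\mathcal B$ plus noise of scale $s$. The component $P_{\mathcal V^\perp}a_i$ is an independent standard Gaussian. The density of $a_i$ is therefore at least $\kappa$ on the ball of radius $1/2$, uniformly in $s$.

Put $\mu=1/(3C_2T)$. Apply Hoeffding's inequality to the balls of radius $\mu/64$ around a finite $\mu/64$-net of the sphere of radius $1/4$. With probability at least $1-\delta/2$, every ball of radius $\mu/32$ centered on that sphere then contains at least $\kappa n$ of the $a_i$. This event does not depend on $e$.

*Fractional weights.* Let $\mathcal Z$ be the convex set of sums $\sum_iw_ia_ia_i^\top$, taken over the donors with $\|a_i\|\le1/2$ and with $w_i\in[0,1]$. Its support function at a symmetric matrix $U$ is $\sum_i(a_i^\top Ua_i)_+\ge0$.

Suppose that $\|U\|=1$ and $\operatorname{tr}(UG)>0$. Either $\lambda_{\max}(U)=1$, or $U$ has eigenvalue $-1$ and $0<C_2T\lambda_{\max}(U)-1/3$. In both cases $\lambda_{\max}(U)\ge\mu$. If $u$ is a top unit eigenvector, then $a^\top Ua\ge\mu/32$ whenever $\|a-u/4\|\le\mu/32$. The support function at $U$ is therefore at least $\kappa n$, whereas $\operatorname{tr}(UG)\le C_2T$.

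By the separating hyperplane theorem, $\kappa_1nG\in\mathcal Z$ for a constant $\kappa_1>0$. Multiplying by $\Lambda$ on both sides gives weights with
$$\sum_iw_ix_ix_i^\top=\kappa_1n\Sigma.$$

*Rounding.* These are at most $T^2$ linear equations. A vertex of their solution polytope in the cube has at most $T^2$ fractional coordinates. Let $A=\{i:w_i=1\}$ at such a vertex. Since $\|x_i\|\le\|a_i\|\le1/2$ for the donors used,
$$\|X_A^\top X_A-\kappa_1n\Sigma\|\le T^2.$$
Taking traces in the equation for the weights gives $|A|\ge\kappa_1n-T^2\ge\kappa_0n$. Weyl's inequality shows that the top eigenvalue of $X_A^\top X_A$ is simple. Theorem A.2 places its eigenvector, with a suitable sign, within $C/n$ of $e$. ∎
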